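# Tight Lower Bounds for Integer Linear Models of Clustering by the Exclusiveness of Features

Claude

*Autonomous unpublished manuscript*

**Abstract** The TotDiffVal criterion scores a partition of $n$ vegetation samples into $M$ groups by how exclusive the taxa are to some of the groups. We ask whether an integer linear model can maximize it without going through the roughly $M^n$ partitions. We consider models whose constraints do not depend on the weights of the taxa. For every $M\ge2$, with $n/M$ a large integer, such a model with $d$ binary variables and $R$ inequalities must satisfy $2^d(R+1)\ge M^{(1-o(1))n}$, on a table where no taxon has more than four presences. If $d=O(n\log M)$ and $R\le M^{O(n)}$, the same bound holds for the worst-case size of branch-and-bound proofs of optimality. The exponent is best possible, and no complexity assumption is used. We also obtain a dichotomy for all symmetric indices computed from presence counts, when the groups are large and of equal size. Indices that are additive over the groups have linear models with $3^n$ inequalities. Indices that fail to be additive on taxa with a bounded number of presences obey the lower bound, provided that $M$ is large or two simple nondegeneracy conditions hold.

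## 1 Introduction

Vegetation scientists recognize plant communities by their differential taxa, which occur in some groups of samples (relevés) and are missing from others. Monteiro-Henriques (2025) turned this practice into an optimization criterion, TotDiffVal. Cerdeira and Monteiro-Henriques (2026) showed that maximizing it is NP-hard, gave two integer linear models for two groups, and used heuristics for more groups. They close by arguing that a criterion of this kind is bound to be costlier than the usual clustering methods.

NP-hardness does not settle that claim, since least-squares clustering is NP-hard too. Yet least-squares clustering of $n$ objects does not require a search through all partitions. Dynamic programming over subsets solves it in about $3^n$ steps for any number of groups (Jensen, 1969). We show that integer linear models achieve no comparable saving for TotDiffVal, and we identify the property of an index that makes the difference.

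Let $A$ be a 0/1 table whose rows are taxa and whose $n$ columns are relevés. Let $S$ be a partition of the columns into $M$ nonempty groups, of sizes $n_1,\dots,n_M$. Suppose that taxon $i$ has $a_{ik}$ presences in group $k$, that it occurs in $r_i$ groups, and that the other groups have total size $z_i$. Then

$$\mathrm{DiffVal}_i(S)=\frac1{r_i}\sum_{k=1}^M\frac{a_{ik}}{n_k}\cdot\frac{z_i}{n-n_k}.\tag{1}$$

We give each taxon a weight $w_i\ge0$; an integer weight amounts to repeating its row. *Maximizing TotDiffVal* means maximizing $\sum_iw_i\mathrm{DiffVal}_i(S)$ over all $M$-partitions, with no restriction on the group sizes.

Throughout, $n=Ms$ with $s$ an integer. An *equipartition* is an $M$-partition whose groups all have size $s$. We compare different criteria on equipartitions. An *index* is any real function $F$ of the counts $(a_{i1},\dots,a_{iM})$ that is invariant under permuting the groups. It may depend on $n$ and $M$. We often list only the nonzero counts, which form the *profile* of the taxon; their sum is its *size*. The index is *additive on size $b$* if there is a function $g$ such that

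$$F(b_1,\dots,b_M)=g(b_1)+\dots+g(b_M)\qquad\text{whenever } b_1+\dots+b_M=b.$$

The within-group sum of squares and the chi-squared statistic are additive on every size. The *equal-size problem* for $F$ is to maximize $\sum_iw_iF_i(S)$ over equipartitions, where $F_i(S)$ is the index of taxon $i$.

In either problem we write $F_i(S)$ for the value of taxon $i$, and $\mathrm{opt}(w)$ for the optimum. A *model* for a given table consists of $R$ linear inequalities and any number of linear equations in variables $y$, of which $d$ are declared binary, together with an affine function $\ell_i(y)$ for each taxon. We require two properties.

M1) Each partition $S$ allowed in the problem has a feasible point $y^S$ with $\ell_i(y^S)=F_i(S)$ for all $i$.

M2) Every feasible point satisfies $\sum_iw_i\ell_i(y)\le\mathrm{opt}(w)$ for all $w\ge0$.

Here feasibility includes the binary conditions. The constraints may depend on the table in any way, but not on the weights. Model 1 of Cerdeira and Monteiro-Henriques (2026) is a model in this sense, with $M=2$ and $d=n$.

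A solver may need only part of a model to prove optimality. A *certificate* for $w$ is a collection of *leaves*. Each leaf fixes some binary variables and lists some inequalities of the model. These, together with the equations, must imply $\sum_iw_i\ell_i(y)\le\mathrm{opt}(w)$ over the reals, possibly by being infeasible. Every assignment of the binary variables must agree with some leaf. The *size* of the certificate is the number of leaves plus the total length of their lists. A completed branch-and-bound search based on linear relaxations yields a certificate. So does branch-and-cut, if the cuts come from a pool fixed in advance and counted in $R$.

Let $0<\varepsilon<1$ and $C\ge2$. We call a problem *$(\varepsilon,C)$-hard* on a table if every model satisfies the following.

i) $2^d(R+1)\ge M^{(1-\varepsilon)n}$.

ii) If $3^d(R+1)\le M^{Cn}$, there are weights for which every certificate has size at least $M^{(1-\varepsilon)n}$.

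It suffices to prove ii). Indeed, a model violating i) has $3^d(R+1)\le M^{2n}$, and fixing all its binary variables in every possible way gives a certificate of size $2^d(R+1)$.

Let $A_a$ be the table with one row for each set of between 2 and $a$ columns.

**Theorem 1** *Given $\varepsilon$ and $C$, there is $s_0$ such that, for every $M\ge2$ and $s\ge s_0$, maximizing TotDiffVal is $(\varepsilon,C)$-hard on $A_4$.*

The exponent is tight, since one nonnegative variable per partition gives a model with $d=0$ and $R\le M^n$. The number of groups may grow with $n$. For $M$ close to $n/\log n$ the bound is $n^{(1-o(1))n}$.

**Theorem 2** *Given $a\ge3$, $\varepsilon$ and $C$, there are $M_0$ and $s_0$ such that the following holds for every $M\ge2$, every $s\ge s_0$ and every index $F$.*

*a) If $F$ is additive on all sizes up to $a$, its equal-size problem on $A_a$ has a model with $d=0$ and $R\le3^n$.*

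*b) Otherwise that problem is $(\varepsilon,C)$-hard, provided that either $M\ge M_0$, or*

$$F(2)\ne F(1,1)\quad\text{and}\quad F(3)-3F(2,1)+2F(1,1,1)\ne0.\tag{2}$$

Unconditional lower bounds for linear models go back to Yannakakis (1991). Fiorini et al. (2015) proved an exponential bound for quadratic optimization in $N$ binary variables, and Kaibel and Weltge (2015) obtained $1.5^N$ by a short induction. Cevallos et al. (2018) treat mixed-integer models, and exponential branch-and-bound examples date from Jeroslow (1974). Such bounds establish exponential growth, whereas here the base of the exponential is the whole question. Our proof therefore needs an encoding and a counting bound that each lose almost nothing in the exponent. The counting bound follows the inductive scheme of Kaibel and Weltge, and borrows from Frankl and Rödl (1987) the idea of enlarging a set of forbidden values.

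Section 2 shows how TotDiffVal can be made to force equal sizes, and treats additive indices. Section 3 reduces the lower bounds to an encoding of quadratic functions. Sections 4 and 5 give that encoding for fixed and for large $M$. Section 6 discusses consequences and limits. Two combinatorial lemmas are proved in the Appendix.

## 2 Groups of equal size

For $M=2$, the following construction is the one in the Appendix of Cerdeira and Monteiro-Henriques (2026).

**Lemma 3** *There are weights $w^\circ$ on the rows of size 2 for which the $M$-partitions maximizing TotDiffVal are exactly the equipartitions, if $M\ge3$, and exactly the equipartitions separating columns 1 and 2, if $M=2$.*

*Proof.* For $M\ge3$, give weight 1 to every pair of columns. Pairs inside a group contribute $\sum_k\binom{n_k}2\frac2{n_k}=n-M$. By (1), the other pairs contribute

$$\frac12\sum_k\sum_{l\ne k}\frac{n_l(n-n_k-n_l)}{n-n_k}=\frac{(M-1)n}2-\frac12\sum_k\frac{\sum_{l\ne k}n_l^2}{n-n_k}.$$

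By the Cauchy–Schwarz inequality, the last sum is at least $\sum_k(n-n_k)/(M-1)=n$. Equality holds exactly when, for each $k$, the sizes other than $n_k$ coincide. Since $M\ge3$, this means that all sizes coincide.

For $M=2$, give weight 1 to the pairs $\{1,j\}$ and $\{2,j\}$, for $j\ge3$. If columns 1 and 2 lie in different groups, of sizes $t$ and $n-t$, the total is $4-2/t-2/(n-t)$. This is at most $4-8/n$, with equality exactly when $t=n/2$. If they share a group of size $t<n$, the total is $4-8/t<4-8/n$. □

On equipartitions, a taxon of size $b$ occurring in $r$ groups has

$$\mathrm{DiffVal}=\theta\left(\frac br-\frac bM\right),\qquad \theta=\frac M{s(M-1)}.$$

For this index, whenever the profiles involved have at most $M$ parts,

$$\begin{aligned}F(2)-F(1,1)&=\theta,\\ F(3)-3F(2,1)+2F(1,1,1)&=\theta/2,\\ F(2,2)-2F(2,1,1)+F(1,1,1,1)&=\theta/3.\end{aligned}\tag{3}$$

The last expression vanishes for additive indices. Hence DiffVal is not additive on size 4 when $M\ge4$.

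Every failure of additivity has a similar witness. Let $e_k$ denote the $k$-th unit vector.

**Lemma 4** *Let $M\ge4$ and $s\ge a$, and suppose that $F$ is not additive on size $a$. Then there are a count vector $u$ of size $a-2$ and distinct $k,k',l,l'$ such that*

$$F(u+e_k+e_l)-F(u+e_k+e_{l'})-F(u+e_{k'}+e_l)+F(u+e_{k'}+e_{l'})\ne0.\tag{4}$$

*If $M\ge a+4$, we may also require $u_{k'}=u_{l'}=0$.*

*Proof.* Suppose that all these expressions vanish. For $v$ of size $a-1$, the difference $F(v+e_k)-F(v+e_{k'})$ is then unchanged by moving a unit of $v$ between two other coordinates. It therefore equals $\psi(v_k,v_{k'})$, where by symmetry $\psi$ does not depend on $k,k'$.

Taking $v=(b,b',0,a-1-b-b',0,\dots,0)$ gives $\psi(b,b')=\psi(b,0)-\psi(b',0)$. Choose $g$ with $g(b+1)-g(b)=\psi(b,0)$. On vectors of size $a$, the function $F-\sum_kg(b_k)$ is unchanged by every move of a unit, so it is constant. Absorbing the constant into $g$ shows that $F$ is additive, a contradiction.

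If $M\ge a+4$, there are two further coordinates $k_0,l_0$ where $u$ vanishes. Expression (4) is a signed sum of four expressions of the same form, in which $k_0,l_0$ play the roles of $k',l'$. One of the four is nonzero. □

*Proof of Theorem 2a).* We write the dynamic program as a flow, as in Martin et al. (1990). The nodes are the sets $U$ of columns whose size is a multiple of $s$. There is an arc from $U$ to $U\cup G$ for each $s$-set $G$ disjoint from $U$, so there are at most $3^n$ arcs. The model asks for a nonnegative unit flow from the empty set to the full set.

In $\ell_i$, give that arc the coefficient $g(b)$, where $b$ counts the presences of taxon $i$ in $G$, and $g$ is the function belonging to the size of the taxon. Paths are equipartitions with ordered groups, and every unit flow is a convex combination of paths. This gives M1 and M2. □

## 3 From quadratic functions to certificates

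Let $\mathcal L$ be the space of functions on equipartitions spanned by the constant 1 and the functions $F_i$, for the rows $i$ of $A_a$. A function on a set $\mathcal T$ of equipartitions is *expressible on $\mathcal T$* if it is the restriction of a member of $\mathcal L$. We call $\mathcal T$ a *face* if it is the zero set of a nonnegative $\Phi\in\mathcal L$.

Suppose that $f$ is expressible and nonnegative on a face $\mathcal T$. By adding a large multiple of $\Phi$, we can extend $f$ to a member of $\mathcal L$ that is positive outside $\mathcal T$. In particular, the zeros of $f$ in $\mathcal T$ form a face.

The next lemma is proved in Section 7.1.

**Lemma 5** *Fix an integer $D\ge2$ and reals $C,\varepsilon>0$, and let $N$ be large enough. Let $\mathcal X\subseteq\{0,\dots,D-1\}^N$, and let $\mathcal F$ be a family of at most $2^{CN}$ subsets of $\mathcal X$. Then there is a hyperplane $H=\{x:\alpha\cdot x=t\}$ such that every cover of $\mathcal X\setminus H$ by members of $\mathcal F$ disjoint from $H$ has at least $2^{-\varepsilon N}|\mathcal X|$ members.*

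**Proposition 6** *Let $D,C,\varepsilon,N$ be as in Lemma 5. Let $\mathcal T$ be a face, whose partitions separate columns 1 and 2 if $M=2$. Let $x:\mathcal T\to\{0,\dots,D-1\}^N$ have image $\mathcal X$, and suppose that all polynomials of degree at most two in $x(S)$ are expressible on $\mathcal T$.*

*Then every model of the equal-size problem with $3^d(R+1)\le2^{CN}$ has weights for which all certificates have size at least $2^{-\varepsilon N}|\mathcal X|$. If $F$ is DiffVal, the same holds for models of maximizing TotDiffVal.*

*Proof.* For each $x\in\mathcal X$, choose a partition in $\mathcal T$ with image $x$, and let $y^x$ be its point in the model. For each partial fixing $\varphi$ of the binary variables, let $X(\varphi,0)$ be the set of $x$ such that $y^x$ agrees with $\varphi$. For $1\le\rho\le R$, let $X(\varphi,\rho)$ consist of those $x\in X(\varphi,0)$ for which inequality $\rho$ is strict at $y^x$. There are at most $3^d(R+1)$ such sets. Apply Lemma 5 to this family to obtain $H$.

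The function $f(S)=(\alpha\cdot x(S)-t)^2$ on $\mathcal T$ extends to a nonnegative member of $\mathcal L$. Write this extension as $\beta-\sum_iw_iF_i(S)$. The sum of $F_i(S)$ over all rows of a given size is the same for all equipartitions. Adding multiples of these sums, and adjusting $\beta$, we may assume $w\ge0$. For the equal-size problem we now have

$$\mathrm{opt}(w)\le\beta,\qquad\beta-\sum_iw_iF_i(S)=f(S)\quad(S\in\mathcal T).\tag{5}$$

For TotDiffVal, replace $w$ by $w+Kw^\circ$ and $\beta$ by $\beta+K\,\mathrm{opt}(w^\circ)$. By Lemma 3, (5) holds for this problem too when $K$ is large.

Take a certificate for $w$, and a leaf whose fixing $\varphi$ has $X(\varphi,0)\ne\emptyset$. The linear system of the leaf is feasible and implies $\sum_iw_i\ell_i(y)\le\beta$. By Farkas' lemma and (5), there are multipliers $\lambda_0,\lambda_\rho\ge0$ such that

$$(\alpha\cdot x-t)^2=\lambda_0+\sum_\rho\lambda_\rho\,\mathrm{slack}_\rho(y^x)\qquad(x\in X(\varphi,0)),$$

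where the sum runs over the list of the leaf. The sets $X(\varphi,\rho)$ with a positive multiplier, allowing $\rho=0$, are therefore disjoint from $H$ and cover $X(\varphi,0)\setminus H$. Taken over all leaves, they cover $\mathcal X\setminus H$. Their number is at most the size of the certificate. □

Below, $[\,\cdot\,]$ is 1 when the enclosed statement holds and 0 otherwise. We write $\delta_{jj'}=[\text{columns }j\text{ and }j'\text{ share a group}]$.

## 4 Case of fixed $M$

The index of a taxon is symmetric in the columns where it occurs, so it cannot express an arbitrary function of the groups of two columns. It will be enough to express the product of their group numbers, which is symmetric.

**Proposition 7** *Fix $M\ge2$, $a\ge3$, $\varepsilon$ and $C$, and let $s$ be large enough. Suppose that $F(2)\ne F(1,1)$. If $M\ge3$, suppose that (2) holds. If $M\ge4$, suppose also that $F$ is not additive on some size at most $a$. Then the equal-size problem is $(\varepsilon,C)$-hard on $A_a$. If $F$ is DiffVal, so is maximizing TotDiffVal.*

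*Proof.* The rows of size 2 show that every $\delta_{jj'}$ belongs to $\mathcal L$. Choose disjoint sets $J_0,\dots,J_{M-1}$ of $a$ columns each, with $1\in J_0$ and $2\in J_1$. We call these columns *anchors*, and the other $N=n-aM$ columns *free*.

Sum $1-\delta_{jj'}$ over pairs of anchors in the same set, and $\delta_{jj'}$ over pairs in different sets. The zeros of this sum form a face $\mathcal T$, on which each group contains exactly one set $J_k$. Call that group $k$, and let $x_j$ be the group of the free column $j$. Every function of a single $x_j$ is expressible on $\mathcal T$, because $[x_j=k]=\delta_{jj'}$ for $j'\in J_k$.

Let $V$ be the space of symmetric functions $\phi$ on $\{0,\dots,M-1\}^2$ such that $\phi(x_j,x_{j'})$ is expressible on $\mathcal T$ for all distinct free $j,j'$. It contains $[c=c']$ and all functions $g(c)+g(c')$. We claim that it contains all symmetric functions.

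First, $V$ contains each $[c=c'=k]$. For $M=2$ this function equals $([c=c']+[c=k]+[c'=k]-1)/2$. For $M\ge3$, the index of a row $\{j,j',j''\}$ is an affine function of $\delta_{jj'}+\delta_{jj''}+\delta_{j'j''}$, plus

$$\bigl(F(3)-3F(2,1)+2F(1,1,1)\bigr)\,[j,j',j''\text{ share a group}].$$

It suffices to take $j''\in J_k$ and use (2).

It remains to obtain arbitrary values on the pairs $\{c,c'\}$ with $c\ne c'$. For $M\le3$, the functions $g(c)+g(c')$ do so. For $M\ge4$, take $u,k,k',l,l'$ from Lemma 4. The row formed by $j$, $j'$ and $u_h$ anchors of each $J_h$ shows that $\phi(c,c')=F(u+e_c+e_{c'})$ lies in $V$. Permuting the entries of $u$ shows that every relabelling of $\phi$ lies in $V$.

Antisymmetrize $\phi$ under the transpositions $(k\,k')$ and $(l\,l')$. By (4), the result is a nonzero multiple of the function equal to 1 on $\{k,l\}$ and $\{k',l'\}$, to $-1$ on $\{k,l'\}$ and $\{k',l\}$, and to 0 elsewhere. By relabelling, $V$ contains this alternating function for every four distinct groups.

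Any function $\psi$ on pairs that is orthogonal to all alternating functions has the form $g(c)+g(c')$. To see this, subtract a function of that form so that $\psi$ vanishes on $\{1,2\}$ and on every $\{0,c\}$. Orthogonality then gives $\psi(c,c')=\psi(c,c'')$ for distinct nonzero $c,c',c''$, so $\psi=0$. This proves the claim.

In particular, each product $x_jx_{j'}$ is expressible, and Proposition 6 applies with $D=M$ and adjusted constants. The set $\mathcal X$ consists of all vectors taking each value exactly $s-a$ times. Its size is the largest of at most $(N+1)^M$ multinomial coefficients with sum $M^N$. Hence $|\mathcal X|\ge M^N/(N+1)^M=M^{n-o(n)}$, and ii) follows for large $s$. □

## 5 Case of large $M$

Lemma 5 requires a fixed alphabet, so a growing number of groups needs a different encoding. We will store almost $n\log_2M$ bits in a partition. We can now afford to set aside a few whole groups, and this makes (2) unnecessary. The next lemma is proved in Section 7.2.

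**Lemma 8** *Suppose that $F$ is not constant on profiles of size $a$, and that $s\ge a^2$. Let $U_1,\dots,U_m$ be disjoint $s$-sets of columns, with $m\ge2a^2$. The equipartitions having all these sets as groups form a face. On this face, $\delta_{jj'}$ is expressible for all $j,j'$ outside their union.*

**Proposition 9** *Fix $a$, $\varepsilon$ and $C$, and let $M$ and $s$ both be large enough. If $F$ is not additive on size $a$, its equal-size problem is $(\varepsilon,C)$-hard on $A_a$. If $F$ is DiffVal, so is maximizing TotDiffVal.*

*Proof.* Choose $q_0$ so large that, with $q_1=\lfloor\log_2q_0\rfloor+1$ and $q=q_0+q_1$, we have $q_0/q\ge1-\varepsilon/6$. Put $K=\lfloor(M-2a^2)/q\rfloor$, and reserve $M-qK$ groups by Lemma 8.

Divide the other columns into $q$ *classes*. Each class consists of $K$ anchor sets of size $a$ and $K(s-a)$ free columns. Require that each anchor set lie in one group, that different anchor sets lie in different groups, and that no free column share a group with an anchor of another class. As in Section 4, these conditions say that a sum of terms $\delta_{jj'}$ and $1-\delta_{jj'}$ vanishes, so they define a face. On it, each free column $j$ lies in a group $c_j$ among the $K$ groups of its class. Every function of $c_j$ is expressible.

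*Columns in different classes.* Take $u,k,k',l,l'$ from Lemma 4, with $u_{k'}=u_{l'}=0$. Let $j,j'$ be free columns in different classes, and let $G,G'$ be groups of their respective classes. Form a row from $j$, $j'$, $u_k$ anchors of $G$, $u_l$ anchors of $G'$, and columns of distinct reserved groups realizing the other entries of $u$.

If $j$ is not in $G$, it shares its group with no other column of this row. The same holds for $j'$ and $G'$. The index of the row is therefore an affine function of $[c_j=G]$ and $[c_{j'}=G']$, plus their product multiplied by the nonzero number (4). It follows that every function of $(c_j,c_{j'})$ is expressible.

*Storing bits.* Let $b=\lfloor\log_2K\rfloor$. Give each free column $j$ a map $\pi_j$ from the groups of its class onto $\{0,1\}^b$, and regard $\pi_j(c_j)$ as stored in that column. Class $p$ then stores $T=bK(s-a)$ bits, denoted $x_{p1},\dots,x_{pT}$. Single bits are expressible, and so are products of two bits from different classes.

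The first $q_0$ classes hold $N=q_0T$ *data bits*. The other classes hold their sums in binary, much as in the batch codes of Ishai et al. (2004). Put

$$\sigma_i=\sum_{h=1}^{q_1}2^{h-1}x_{q_0+h,\,i},\qquad\Psi=\sum_{i=1}^T\Bigl(\sigma_i-\sum_{p=1}^{q_0}x_{pi}\Bigr)^2.$$

Each square involves one bit from each class, so $\Psi$ is expressible. Its zeros form a face $\mathcal T$. On $\mathcal T$, two data bits of the same class satisfy

$$x_{pi}\,x_{pi'}=x_{pi}\Bigl(\sigma_{i'}-\sum_{p'\le q_0,\ p'\ne p}x_{p'i'}\Bigr).$$

The right side contains only products across classes. Thus every polynomial of degree at most two in the data bits is expressible on $\mathcal T$.

*Counting data vectors.* Fix a surjection $\pi:\{1,\dots,K\}\to\{0,1\}^b$. Independently for each $j$, let $\pi_j$ be a uniformly random bijection from the groups of its class to $\{1,\dots,K\}$, followed by $\pi$.

Given a data vector, append its sums, and fix for each free column a preimage under $\pi$ of the bits it must store. This assigns the free columns to independent, uniformly random groups of their classes. Split the free columns of each class into $s-a$ batches of $K$. A batch meets each group of its class once with probability $K!/K^K\ge3^{-K}$. With probability at least $3^{-n}$, all batches do so, and we obtain a partition in $\mathcal T$. Hence, for some choice of the maps, the set $\mathcal X$ of data vectors occurring in $\mathcal T$ has size at least $3^{-n}2^N$.

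For large $M$ and $s$ we have $N\ge(1-\varepsilon/3)\,n\log_2M$, and so $M^{Cn}\le2^{2CN}$. Apply Proposition 6 with $D=2$ and constants $2C$ and $\varepsilon/3$. It gives the bound

$$3^{-n}2^{(1-\varepsilon/3)N}\ge3^{-n}M^{(1-2\varepsilon/3)n}\ge M^{(1-\varepsilon)n}$$

as soon as $M^{\varepsilon/3}\ge3$. □

*Proof of Theorems 1 and 2b).* Hardness on $A_b$ implies hardness on $A_a$ for $b\le a$, by giving weight zero to the extra rows. Choose $M_0\ge4$ so that Proposition 9 applies to all sizes up to $a$ whenever $M,s\ge M_0$. Then choose $s_0\ge M_0$ so that Proposition 7 applies to the finitely many $M<M_0$. Neither threshold depends on $F$. This proves Theorem 2b). By (3), DiffVal meets the hypotheses of these propositions with $a=4$, which proves Theorem 1. □

## 6 Concluding remarks

Theorem 1 limits what a better integer linear model of TotDiffVal could achieve. As $n/M$ grows, a model with polynomially many inequalities needs $(1-o(1))\,n\log_2M$ binary variables, essentially enough to write down the partition. In particular, the $n$ binary variables of Model 1 are asymptotically the fewest possible.

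A large pool of cuts does not help in the worst case. Fix $M$, and consider a model with polynomially many variables, $O(n)$ of them binary, and $2^{O(n)}$ inequalities. By Carathéodory's theorem, each leaf of a certificate needs only polynomially many inequalities. For some weights, the search tree must then have $M^{n-o(n)}$ leaves.

Theorem 2 also covers the indicator value IndVal of Dufrêne and Legendre (1997). On equipartitions, a taxon of size $b$ has IndVal equal to $(\max_kb_k)^2/(bs)$. The three expressions in (3) become $3/(2s)$, $-1/(3s)$ and $-3/(4s)$. By Propositions 7 and 9, the equal-size problem for IndVal obeys the same lower bound for every $M\ge2$.

The dichotomy also shows which part of (1) is responsible for the growth beyond $3^n$ on equipartitions. It is the division by $r_i$, without which the index would be additive. Rewarding absences is compatible with a $3^n$ bound, as the following index shows:

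$$\frac1{M-1}\sum_{l:\ a_{il}=0}\frac{a_{i1}+\dots+a_{iM}}{n-n_l}.$$

It lies between 0 and 1, vanishes for taxa present in all groups, and equals DiffVal when $M=2$. Each term depends on a single group. The flow of Section 2, with one layer per group, therefore maximizes its total over all $M$-partitions using at most $M3^n$ inequalities. Its ecological merit remains to be tested.

Our bounds are asymptotic and concern the worst case. They do not cover constraints derived from the weights, pruning with a tolerance, or algorithms unrelated to linear programming.

## 7 Appendix

### 7.1 Covering the points off a hyperplane

*Proof of Lemma 5.* Put $\Sigma=\{0,\dots,D-1\}$ and $\eta=2^{\varepsilon/3}-1$. Choose an integer $p\ge3C/\varepsilon$, and then an integer $L$ with $D(D/L)^{1/p}\le\eta$. Put $W=LD$ and $\tau=W!$. None of these constants depends on $N$. Let $\alpha$ be uniformly distributed on $\{1,\dots,L\}^N$, and write $\|B\|_p=(\mathbb E\,B^p)^{1/p}$ for a nonnegative random variable $B$.

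For each $X\subseteq\Sigma^N$, we will bound the number of $x\in X$ such that no $x'\in X$ has $\alpha\cdot x'=\alpha\cdot x+\tau$. The induction needs a more general quantity.

A *$j$-configuration* is a set $Y\subseteq\Sigma^j\times\{0,\dots,(N-j)W\}$. A point $y=(x,u)$ has *offset* $u$ and *value* $v(y)=u+\sum_{i\le j}\alpha_ix_i$. A *pattern of rank $r$* is a sumset

$$P=\{0,h_1\}+\dots+\{0,h_r\},\qquad h_1,\dots,h_r\in\{1,\dots,W\},$$

with $P=\{0\}$ for $r=0$. A point $y\in Y$ is *exposed in $(Y,P)$* if $v(y)+\tau\notin v(Y)+P$. An exposed point stays exposed in every subset of $Y$ that contains it. Let $B(Y,P)$ be the number of exposed points. Let $Z(j,r)$ be the maximum of $\|B(Y,P)\|_p$ over $j$-configurations and patterns of rank $r$.

Clearly $Z(0,r)\le NW+1$. In a pattern of rank $W\tau$, some $h$ occurs at least $\tau$ times. Since $h$ divides $\tau$, we get $\tau\in P$, and no point is exposed. Hence $Z(j,W\tau)=0$. We claim that, for $j\ge1$,

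$$Z(j,r)\le(1+\eta)\,Z(j-1,r)+W\,Z(j,r+1).\tag{6}$$

*Points with a close neighbour.* For $1\le h\le W$, let

$$Y_h=\{(x,u)\in Y:(x,u+h)\in Y\}.$$

Then $v(Y_h)+\{0,h\}\subseteq v(Y)$. A point of $Y_h$ exposed in $(Y,P)$ is therefore exposed in $(Y_h,P+\{0,h\})$. With $Y'=Y\setminus\bigcup_hY_h$, we obtain

$$B(Y,P)\le B(Y',P)+\sum_{h=1}^WB(Y_h,P+\{0,h\}).$$

By Minkowski's inequality, it remains to prove $\|B(Y',P)\|_p\le(1+\eta)Z(j-1,r)$. Note that distinct points of $Y'$ with the same $x$ have offsets more than $W$ apart.

*Removing a coordinate.* Write the points of $Y'$ as $(x',\sigma,u)$, with $x'\in\Sigma^{j-1}$. For $1\le c\le L$, put

$$\mu_c(x',\sigma,u)=(x',u+c\sigma).$$

The image $\mu_c(Y')$ is a $(j-1)$-configuration, and $\mu_{\alpha_j}$ preserves values. Say that a point *collides at $c$* if another point of $Y'$ has the same image under $\mu_c$.

A partner of $(x',\sigma,u)$ must be $(x',\sigma',u+c(\sigma-\sigma'))$, with $\sigma'\ne\sigma$. For a given $\sigma'$, two values of $c$ would give partners whose offsets are distinct and less than $W$ apart, which is impossible. Thus each point collides at fewer than $D$ values of $c$.

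Let $B^*$ count the points exposed in $(Y',P)$ that collide at $\alpha_j$. The other exposed points map injectively to exposed points, so

$$B(Y',P)\le B(\mu_{\alpha_j}(Y'),P)+B^*.$$

Conditioning on $\alpha_j$ shows that the first term has norm at most $Z(j-1,r)$.

For the second term, define

$$Y^\sigma=\{(x',u):(x',\sigma,u)\in Y'\},\qquad Q=\sum_{\sigma\in\Sigma}B(Y^\sigma,P).$$

Then $\|Q\|_p\le D\,Z(j-1,r)$. If $(x',\sigma,u)$ is exposed in $(Y',P)$, then $(x',u)$ is exposed in $(Y^\sigma,P)$. The latter event depends only on $\alpha_1,\dots,\alpha_{j-1}$, while collision depends only on $\alpha_j$. Consequently

$$B^*\le Q,\qquad\mathbb E[B^*\mid\alpha_1,\dots,\alpha_{j-1}]\le\frac DL\,Q.$$

It follows that $\mathbb E\,(B^*)^p\le\mathbb E\,(Q^{p-1}B^*)\le(D/L)\,\mathbb E\,Q^p$. Hence $\|B^*\|_p\le\eta\,Z(j-1,r)$, which proves (6).

*Choosing the hyperplane.* Let $z_r=\max_jZ(j,r)/(1+\eta)^j$. Dividing (6) by $(1+\eta)^j$ and summing over $j$ gives $z_r\le NW+1+NWz_{r+1}$. Since $z_{W\tau}=0$, we obtain

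$$Z(N,0)\le(NW+2)^{W\tau}\,2^{\varepsilon N/3}.$$

For $X\in\mathcal F$, put $B_X=B(X\times\{0\},\{0\})$. We have $\mathbb E\sum_{X\in\mathcal F}B_X^p\le2^{CN}Z(N,0)^p$. Some $\alpha$ therefore satisfies

$$B_X\le(NW+2)^{W\tau}\,2^{2\varepsilon N/3}\qquad\text{for all }X\in\mathcal F.$$

Fix this $\alpha$. Since $\alpha\cdot x$ takes at most $NW+1$ values, there is an integer $t$ such that at least $|\mathcal X|/(NW+1)$ points of $\mathcal X$ have $\alpha\cdot x=t-\tau$. These points lie off $H=\{x:\alpha\cdot x=t\}$. If $X\in\mathcal F$ is disjoint from $H$, those of them that lie in $X$ are exposed, so there are at most $B_X$ of them. A cover thus needs at least

$$\frac{|\mathcal X|}{(NW+2)^{W\tau+1}\,2^{2\varepsilon N/3}}$$

members. This is at least $2^{-\varepsilon N}|\mathcal X|$ for large $N$. □

### 7.2 Reserving groups

*Proof of Lemma 8.* Let $F^+>F^-$ be the largest and smallest values of $F$ on profiles of size $a$. A row of size $a$ contained in $\bigcup_kU_k$ has a *nominal profile*, given by its intersections with the sets $U_k$. Let $\Phi(S)$ be the sum of $F^+-F_i(S)$ over such rows of nominal value $F^+$, plus the sum of $F_i(S)-F^-$ over those of nominal value $F^-$. Then $\Phi\in\mathcal L$ is nonnegative, and it vanishes when all the $U_k$ are groups.

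Conversely, suppose that $\Phi(S)=0$. Every row of nominal value $F^+$ or $F^-$ then has that same value in $S$.

Fewer than $a$ of the sets $U_k$ meet $a$ or more groups of $S$. Otherwise we could realize every nominal profile by greedily choosing columns in $a$ distinct groups, and so $F^+=F(1,\dots,1)=F^-$.

Each remaining $U_k$ has $a$ columns in a common group, because $s\ge a^2$. Choose such columns and call them its *core*. No group contains $a$ cores, since otherwise every nominal profile could be realized inside that group, giving $F^+=F(a)=F^-$. Hence at least $(m-a+1)/(a-1)\ge2a$ groups contain a core.

Suppose that some $U_k$ is not a group. Having size $s$, it meets at least two groups. One of $F^+$ and $F^-$ differs from $F(1,\dots,1)$. Among the profiles with that value, choose one with the most parts. It has a part $b\ge2$. Realize this part by $b$ columns of $U_k$ that are not all in one group. Realize the other parts in cores of other sets, lying in distinct groups that contain none of these $b$ columns. At least $2a-b-1\ge a-b$ such groups are available. The profile of this row in $S$ has the same value and more parts, a contradiction. Thus the zeros of $\Phi$ are exactly the required equipartitions.

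For the last assertion, let $b$ be the least integer for which there is a profile $\nu$ of size $a-b$ such that $F(\nu\cup\mu)$ is not constant over the profiles $\mu$ of size $b$. Here $\cup$ joins the lists of parts, and $2\le b\le a$. If $\mu$ has at least two parts, minimality lets us replace each of them in turn by ones without changing $F(\nu\cup\mu)$. So $F(\nu\cup\mu)$ takes one value for $\mu=(b)$, and a different value common to all other $\mu$.

Realizing $\nu$ inside the reserved groups shows that $[J\text{ lies in one group}]$ is expressible on the face, for every set $J$ of $b$ unreserved columns. Summing over all such $J$ containing $j$ and $j'$ gives $\binom{s-2}{b-2}\delta_{jj'}$. □
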